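# Metric k-Level Facility Location: A Combinatorial 3-Approximation and a Randomized 1.64-Approximation for Two Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two approximation algorithms for the metric $k$-level facility location problem. The first is deterministic, combinatorial and strongly polynomial, and has ratio 3 even when $k$ is part of the input. This improves the combinatorial ratio 3.27 of Ageev, Ye and Zhang. The second is randomized, solves a linear program, and runs in polynomial time for each fixed $k$. For $k=2,3,4,5$ its expected cost is at most $1.64$, $1.74$, $1.86$ and $1.97$ times the optimum. The best published ratios for these cases, among algorithms of any kind, are $1.77$, $1.97$, $2.09$ and $2.19$.

## 1 Introduction

An instance of the metric $k$-level facility location problem ($k$-LFLP) consists of a set $D$ of demand sites and disjoint sets $\mathcal F_1,\dots,\mathcal F_k$ of facilities, all lying in a space with metric $c$. Each facility $i\in\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_k$ has an opening cost $f_i\ge0$. A solution opens a set $X\subseteq\mathcal F$ and assigns to each site $j$ a path of open facilities $(i_1(j),\dots,i_k(j))$ with $i_t(j)\in\mathcal F_t$. The goal is to minimize
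$$\sum_{i\in X}f_i+\sum_{j\in D}\Big(c(j,i_1(j))+\sum_{t=2}^k c(i_{t-1}(j),i_t(j))\Big).$$

The case $k=1$ is the uncapacitated facility location problem (UFLP). Its hardness bound $1.463$, due to Guha and Khuller [10], has recently been matched [11, 17]. More levels make the problem harder. Under a standard complexity assumption, Krishnaswamy and Sviridenko [14] exclude ratios below $1.539$ for $k=2$ and below $1.61$ for general $k$.

For general $k$, Aardal, Chudak and Shmoys [1] obtained ratio 3 by LP rounding. Ageev, Ye and Zhang [2] gave a combinatorial algorithm with ratio $3.27$, and a recursive refinement whose ratio tends to $3.27$ as $k$ grows. We know of no better published combinatorial bound for general $k$. They also observed that their reduction to UFLP cannot give less than $3.236$, whatever UFLP algorithm is used.

For $k=2$, Zhang [20] obtained $1.77$. His method loses a factor $e/(e-1)$ on opening costs, which would leave about $1.69$ even with the optimal trade-off for UFLP. For fixed $k\ge3$, the best published ratios come from the LP rounding of Byrka and Rybicki [7], as refined by Byrka, Li and Rybicki [6].

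Our first result is a deterministic combinatorial 3-approximation for all $k$. Put $n=|D|$ and $m=|\mathcal F|$. The algorithm uses no LP solver and performs $O(km^3+m^2n+n^2)$ arithmetic operations, up to logarithmic factors. The reduction in [2] triples connection costs and then loses a further factor in solving UFLP. We arrange that connection costs are tripled once and suffer no other loss.

Our second result is a randomized LP-based algorithm for fixed $k$, with the following ratios in expectation.

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Ageev, Ye and Zhang [2] | 2.43 | 2.85 | 3.06 | 3.17 | <3.27 | <3.27 |
| Best published [6, 20] | 1.77 | 1.97 | 2.09 | 2.19 | 2.27 | 2.47 |
| Theorem 2 | **1.64** | **1.74** | **1.86** | **1.97** | **2.06** | **2.30** |

This algorithm samples trees of facilities, as in [7], and adds two safeguards. Every sampled tree contains a short path, which helps sites whose first edge is long. The first level is sometimes chosen greedily instead of being sampled, which helps sites whose first edge is short.

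## 2 The budgeted path algorithm

This section gives the combinatorial algorithm. Here $k$ is part of the input.

### 2.1 Definitions and notation

A *path* is a sequence $p=(i_1,\dots,i_k)$ with $i_t\in\mathcal F_t$, and $i_k$ is its *root*. We write
$$f(p)=\sum_t f_{i_t},\qquad c(p)=\sum_{t\ge2}c(i_{t-1},i_t),\qquad c(j,p)=c(j,i_1)+c(p),$$
and $x^+=\max\{x,0\}$. The opening and connection costs of a solution $SOL$ are $F^{SOL}$ and $C^{SOL}$. An *$(a,b)$-approximation algorithm* returns a solution of cost at most $aF^{SOL}+bC^{SOL}$ for every feasible $SOL$.

Without increasing either cost, any solution can be changed so that two service paths sharing a facility coincide from there on [2, Lemma 3]. We therefore compare only with solutions whose service paths form disjoint trees rooted in $\mathcal F_k$.

### 2.2 Budgeted path reduction

Fix $\varepsilon=1/100$. A *budget* is a number $(1+\varepsilon)^tf_i$, where $i\in\mathcal F$ and $t$ is an integer with $0\le t\le\lceil\log_{1+\varepsilon}k\rceil$. For every path $p$, some budget $\beta$ satisfies $f(p)\le\beta\le(1+\varepsilon)f(p)$. Discard the budgets smaller than $\min_pf(p)$. For each remaining $\beta$ and each site $j$, compute a path $p(j,\beta)$ with
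$$f(p(j,\beta))\le(1+\varepsilon)\beta,\qquad c(j,p(j,\beta))\le\min\{c(j,p):f(p)\le\beta\}.\tag{1}$$
For $\beta=0$ this is a shortest path problem. For $\beta>0$ we use standard cost rounding [12]: round opening costs down to multiples of $\varepsilon\beta/k$, and find a shortest path of rounded cost at most $\beta$ by dynamic programming.

Define an instance $\mathcal S$ of UFLP whose facilities are the pairs $\sigma=(u,\beta)$ with $u\in\mathcal F_k$. Its opening and connection costs are
$$b_\sigma=(1+\varepsilon)\beta,\qquad d(j,\sigma)=\max\{c(j,u),\,c(j,p(j,\beta))\}.$$
We also write $p(j,\sigma)$ for $p(j,\beta)$. For sites $j,a$, the triangle inequality gives $c(j,a)\le d(j,\sigma)+d(a,\sigma)$. Hence, for all $\sigma,\sigma'$,
$$c(j,p(a,\sigma'))\le d(j,\sigma)+d(a,\sigma)+d(a,\sigma').\tag{2}$$

Let $L=\lceil\log_{1+\varepsilon}n\rceil$ and $K=(L+1/\varepsilon)/\varepsilon$, so that $K\ge10^4$. For a multiset $Y$ of facilities of $\mathcal S$, let $n_j(\rho)$ count the members $\sigma$ with $d(j,\sigma)\le\rho$. Put
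$$\Delta(Y)=\sum_j\int_0^\infty\big(1-n_j(\rho)/K\big)^+d\rho .$$
The term for $j$ is its average distance to the $K$ nearest members. Sums such as $b(Y)$ count multiplicities.

**Theorem 1.** *Metric $k$-LFLP, with $k$ part of the input, has a deterministic, combinatorial, strongly polynomial $(2.85,3)$-approximation algorithm. In particular, its ratio is at most 3.*

The proof uses three lemmas.

**Lemma 1.** *For every solution $SOL$, the instance $\mathcal S$ has a solution with opening cost at most $(1+\varepsilon)^2F^{SOL}$ and connection cost at most $C^{SOL}$.*

**Lemma 2.** *From a multiset $Y$ with at least $K$ members one can deterministically construct a solution of $k$-LFLP of cost at most $2.73\,b(Y)/K+3\Delta(Y)$.*

**Lemma 3.** *Given opening costs $g_\sigma\ge0$, the procedure of Section 2.3 finds a multiset $Y$ such that, for every nonempty set $X$ of facilities of $\mathcal S$,*
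$$g(Y)/K+\Delta(Y)\le(1+\varepsilon)^2g(X)+\sum_j\min_{\sigma\in X}d(j,\sigma).$$

*Proof of Theorem 1.* Apply Lemma 3 with $g=0.91\,b$, and then Lemma 2. By Lemma 1 the cost is at most $2.73(1+\varepsilon)^4F^{SOL}+3C^{SOL}$, and $2.73\cdot1.01^4<2.85$. The running time is bounded in Section 2.3. □

*Proof of Lemma 1.* Consider a tree of $SOL$ with root $u$, and let $p$ be its service path with largest $f(p)$. Take a budget $\beta\in[f(p),(1+\varepsilon)f(p)]$ and assign the sites of the tree to $\sigma=(u,\beta)$. Then $b_\sigma$ is at most $(1+\varepsilon)^2$ times the opening cost of the tree. By (1) and the triangle inequality, $d(j,\sigma)$ is at most the connection cost of $j$ in $SOL$. Sum over the trees. □

*Proof of Lemma 2.* We combine clustering as in [1], a random threshold as in [18], and independent sampling. Copies in $Y$ are treated as distinct members.

Given $T\in\{1,\dots,K\}$, the *bundle* of $j$ consists of its $T$ nearest members of $Y$. Let $R_j$ be the distance to the farthest of them. Scan the sites by nondecreasing $R_j$, and make a site a *center* if its bundle is disjoint from those of all earlier centers. Each center $a$ opens $p(a,\sigma)$ for the cheapest member $\sigma$ of its bundle. This costs at most $b(Y)/T$. By (2), every site $j$ can now connect at cost at most $3R_j$.

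Next select each member $\sigma$ of $Y$ independently with probability $1/K$. For a selected $\sigma$, open $p(a,\sigma)$, where $a$ minimizes $d(a,\sigma)$. By (2), this path serves every $j$ at cost at most $3d(j,\sigma)$. The total cost is therefore at most
$$\frac{b(Y)}T+\sum_{\sigma\text{ selected}}b_\sigma+3\sum_j\min\Big\{R_j,\min_{\sigma\text{ selected}}d(j,\sigma)\Big\}.\tag{3}$$

Let $r=K/(K-1)$, and choose $T$ with $\Pr[T>i]=(1-i/K)r^i$ for $0\le i\le K$. This is a distribution, since it gives $\Pr[T=i]=(i-1)r^i/K^2$ for $1\le i\le K$. The minimum for $j$ in (3) exceeds $\rho$ with probability
$$\Pr[T>n_j(\rho)]\;r^{-n_j(\rho)}=(1-n_j(\rho)/K)^+.$$
Also $\mathbb E[K/T]\le K^{-1}\sum_{i=1}^Kr^i=r^K-1$. So the expectation of (3) is at most $r^Kb(Y)/K+3\Delta(Y)$, and $r^K\le er<2.73$.

To remove the randomness, try every $T$, and fix the selections one at a time without increasing the conditional expectation of (3). The term for $j$ depends only on its bundle and is evaluated exactly in $O(K)$ operations. □

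### 2.3 The covering procedure

The procedure is a variant of Young's method for fractional facility location [19]. As in [11], it caps the cost of each site and repairs the solution afterwards. We give the analysis because we need the coefficient of the connection cost to be exactly 1.

Let $U_j=\min_\sigma(d(j,\sigma)+g_\sigma)$. A *ticket* is a pair $(j,\rho)$ with $0\le\rho<U_j$, and $\sigma$ *covers* it if $d(j,\sigma)\le\rho$. In phase $t$ its *weight* is
$$\min\{1,(1+\varepsilon)^{t-n_j(\rho)}\}\quad\text{if }n_j(\rho)<K,$$
and 0 otherwise. The *offer* to $\sigma$ is the weight of the tickets it covers, integrated over $\rho$ and summed over $j$.

**Procedure Cover.**

1. Start with $Y=\emptyset$. In phases $t=-L,\dots,K$, take each $\sigma$ in turn and add copies of it to $Y$ as long as its offer exceeds $g_\sigma$.
2. For each $j$ in turn, add $(K-n_j(U_j))^+$ copies of a facility attaining $U_j$.

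*Proof of Lemma 3.* Let $\Phi$ denote $g(Y)/K+\Delta(Y)$ with the integral for each $j$ cut off at $U_j$. Adding $y$ copies of $\sigma$ for $j$ in Step 2 costs $yg_\sigma/K$. It also lowers the integrand for $j$ by $y/K$ on an interval of length $g_\sigma$. Thus Step 2 does not increase $\Phi$, and afterwards the cut-off has no effect. It suffices to bound $\Phi$ after Step 1.

When a copy is added, let each ticket it covers pay $1/K$ times its weight. The *liability* of a ticket is its total payment plus the final value of $(1-n_j(\rho)/K)^+$. Then $\Phi$ is at most the total liability. Each ticket has liability at most 1, because it pays at most $1/K$ for each of its first $K$ covering copies and nothing later.

Offers do not increase within a phase, so the offer to $\sigma$ is at most $g_\sigma$ at the end of each phase. Imagine that the phases start at $t=-\infty$. Since $U_j-d(j,\sigma)\le g_\sigma$, the offer in a phase $t\le-L$ is at most $(1+\varepsilon)^{t+L}g_\sigma$, and nothing is added. Hence the offers to $\sigma$ at the ends of all phases $t<K$ sum to at most
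$$(K+L+1/\varepsilon)g_\sigma=(1+\varepsilon)Kg_\sigma.\tag{4}$$

Fix a ticket and follow the integer $x=t-n_j(\rho)$ until $n_j(\rho)$ reaches $K$ or Step 1 ends. It moves up by one at each change of phase and down by one at each payment. Give each step the weight of the ticket just before it. The walk starts at $-\infty$, so every step from $x$ to $x-1$ can be matched to its own earlier step from $x-1$ to $x$. The downward step weighs at most $1+\varepsilon$ times the upward one. If finally $n_j(\rho)<K$, the walk ends at $K-n_j(\rho)$, which leaves that many unmatched upward steps of weight 1. So the liability is at most $(1+\varepsilon)/K$ times the sum of the ticket's weights at the ends of the phases $t<K$.

By (4), the tickets covered by $\sigma$ have total liability at most $(1+\varepsilon)^2g_\sigma$. The tickets covered by no member of $X$ have total liability at most $\sum_j\min_{\sigma\in X}d(j,\sigma)$. □

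There are $O(m\log(k+1))$ budgets, and (1) takes $O(km^2+mn)$ operations for each. The instance $\mathcal S$ has $O(m^2\log(k+1))$ facilities. Step 1 has $O(K)$ phases and adds each facility at most $K$ times. Evaluating an offer or adding a copy takes $O(nK)$ operations, and $K=O(\log(n+1))$. Including Step 2 and Lemma 2, the total is $O(km^3+m^2n+n^2)$ up to logarithmic factors. All numbers have polynomial length.

## 3 The tree sampling algorithm

From now on $k\ge2$ is fixed.

### 3.1 Definitions and high level description

A *tail* of level $t$ is a sequence $q=(i_t,\dots,i_k)$ with one facility from each of these levels, and $f_q=f_{i_t}$. For $t<k$, its *parent* is $(i_{t+1},\dots,i_k)$. The tails of level 1 are the paths.

Let $s$ be a path with root $u$. Consider nonnegative vectors $w=(z,x)$, with a coordinate $z_q$ for each tail ending in $u$, and a coordinate $x_{jp}$ for each site $j$ and path $p$ ending in $u$. Put $|w|=z_{(u)}$. Let $\mathcal K_s$ be the cone of such vectors that satisfy, for all $q$, $j$ and $p$,
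$$z_q\le z_{\mathrm{parent}(q)},\qquad\sum_{p'\text{ ends with }q}x_{jp'}\le z_q,\qquad z_s=|w|,\qquad x_{jp}=0\ \text{ if }c(p)<c(s).$$
The first two conditions describe a fractional tree, as in [7]. The last two say that $s$, called the *spine*, is fully open and is no longer than any path in use. Going from $j$ to $u$ and then down and up the spine shows that
$$c(j,s)\le c(j,p)+2c(p)\quad\text{whenever }x_{jp}>0.\tag{5}$$

Our linear program has a vector $w^s\in\mathcal K_s$ with $|w^s|\le1$ for every path $s$. It minimizes $F+\sum_jC_j$, where
$$F=\sum_{s,q}f_qz^s_q,\qquad C_j=\sum_{s,p}c(j,p)x^s_{jp},$$
subject to $\sum_{s,p}x^s_{jp}=1$ for all $j$. We add lift-and-project constraints in the style of [3], which allow conditioning on the path of one site. For every $s$, every site $a$ and every path $p$ with the same root as $s$, there is a vector $w^{s,a,p}\in\mathcal K_s$, and
$$|w^{s,a,p}|=z_p^{s,a,p}=x^s_{ap},\qquad w^s-\sum_pw^{s,a,p}\in\mathcal K_s.\tag{6}$$

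The program has polynomial size for fixed $k$, and it is a relaxation. Indeed, for each tree of a solution, let $s$ be its service path with least $c(s)$, and let $w^s$ be the indicator vector of the tree and its assignments. Put $w^{s,a,p}=w^s$ if $a$ uses $p$ in this tree. Set all other vectors to zero.

The algorithm selects fractional trees at rate $\gamma$ and samples their upper levels as in [7, 9]. It then chooses level-1 facilities below each sampled level-2 facility, either by sampling or by the following lemma. The use of a one-level subproblem below a level-2 facility goes back to Zhang [20].

**Lemma 4.** *Let sites $j$ have weights $\omega_j>0$ and finite penalties $P_j\ge0$. Let facilities $i$ have opening costs $f_i\ge0$ and tolls $t_i\ge0$. In polynomial time one can find a set $S$ such that*
$$\sum_{i\in S}f_i+\sum_j\omega_j\min\Big\{P_j,\min_{i\in S}\big(c(j,i)+t_i\big)\Big\}$$
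*is at most*
$$\sum_if_i\bar z_i+\sum_j\omega_j\Big(\sum_i\bar x_{ji}\min\{P_j,\,2c(j,i)+t_i\}+\Big(1-\sum_i\bar x_{ji}\Big)P_j\Big)$$
*for all $\bar x,\bar z$ with $0\le\bar x_{ji}\le\bar z_i$ and $\sum_i\bar x_{ji}\le1$.*

This is the factor-2 guarantee of the greedy algorithm of Jain et al. [13]. Versions with tolls [16] and with penalties [5, 13] are known. We prove the combined form in Section 3.3.

### 3.2 Algorithm Sample&Greedy

The algorithm has rational parameters $\gamma\in(1,3]$ and $\theta\in[0,1]$. Put $\mu=\gamma-1$ and
$$\eta_2=0.632(1-\theta),\quad\zeta_2=\eta_2+\theta,\qquad\eta_{t+1}=1-e^{-\eta_t},\quad\zeta_{t+1}=1-e^{-\zeta_t}.$$
The scaling and clustering in Steps 1 and 2 follow [4, 8].

**Step 1.** Solve the linear program. For each site $j$, give the pair $(s,p)$ mass $\gamma x^s_{jp}$ and length $c(j,p)$. The shortest unit of this mass is the *near part* $\lambda_j$, and the remaining mass $\mu$ is the *far part*. One pair may be split between them. Let $A_j$ and $B_j$ be their mean lengths, and let $R_j$ be the largest length in the near part. Thus
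$$A_j\le R_j\le B_j,\qquad A_j+\mu B_j=\gamma C_j.\tag{7}$$

**Step 2.** Scan the sites by nondecreasing $R_j+A_j$. Make a site a *center* if no spine in its near part occurs in the near part of an earlier center.

**Step 3.** Perform the following independent *trials*.

- For each center $a$, draw $(s,p)$ from $\lambda_a$ and select the vector $w^{s,a,p}/x^s_{ap}$.
- For each $s$, let $r^s=\gamma w^s-\sum_p\lambda_a(s,p)\,w^{s,a,p}/x^s_{ap}$. Here $a$ is the center whose near part contains $s$, and the sum is over $\lambda_a(s,p)>0$. It is empty if there is no such center. Perform three trials, each selecting $r^s/|r^s|$ with probability $|r^s|/3$ and nothing otherwise.

By (6), $r^s\in\mathcal K_s$, and $|r^s|\le3$. Every selected vector has $|w|=1$. The expected sum of the selected vectors with spine $s$ is $\gamma w^s$.

**Step 4.** Treat each selected vector separately and independently. Activate its root. Going down to level 2, activate each child $q'$ of an active tail $q$ independently with probability $z_{q'}/z_q$. Open the facilities of all active tails. Also open the first facility of each path $p$ with $z_p=1$. The spines of the selected vectors and the paths drawn by the centers are now open.

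For an active tail $q$ of level 2 and $p=(i,q)$, put $\bar z_i=z_p/z_q$ and $\bar x_{ji}=x_{jp}/z_q$. The *forecast* $N_{jq}$ is a random variable that, for each $i\in\mathcal F_1$, equals
$$c(j,p)\ \text{ with probability }\eta_2\bar x_{ji},\qquad c(j,p)+c(j,i)\ \text{ with probability }\theta\bar x_{ji}.$$
With the remaining probability it is $\infty$. Forecasts are independent, and the algorithm uses only their distributions.

**Step 5.** Treat the active tails $q$ of level 2 in turn, counting tails from different trials as different. Open facilities have cost zero from now on.

- With probability $1-\theta$, open each $i\in\mathcal F_1$ independently with probability $\bar z_i$.
- Otherwise, let $Y_j$ be the minimum of the current connection cost of $j$ and its forecasts for the later tails. For each possible value $P$ of $Y_j$, create a copy of $j$ with penalty $P$ and weight $\Pr[Y_j=P]$. Open the set given by Lemma 4 for the tolls $t_i=c((i,q))$.

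Finally, connect each site to its cheapest open path.

Each $Y_j$ is finite and has polynomially many values, whose probabilities can be computed exactly. So the algorithm runs in polynomial time for fixed $k$.

Put $h(2)=1.64$, $h(3)=1.74$, $h(4)=1.86$ and $h(5)=1.97$. For $k\ge6$, let $h(k)<3$ be the root of
$$h=1+2e^{-\xi_kh},\qquad\text{where }\xi_2=1,\quad\xi_{t+1}=1-e^{-\xi_t}.$$
For example, $2.05<h(6)<2.06$ and $h(10)<2.30$.

**Theorem 2.** *Fix $k\ge2$. Let $\gamma=h(k)$ if $k\le5$, and let $\gamma$ be any rational number in $[h(k),3]$ if $k\ge6$. For a suitable $\theta$, the randomized polynomial-time algorithm Sample&Greedy returns a solution of metric $k$-LFLP whose expected cost is at most $\gamma$ times the optimum.*

Let $M_j$ be the minimum of all forecasts of $j$ and its connection cost after Step 4.

**Lemma 5.** *The expected cost of the output is at most $\gamma F+\sum_j\mathbb E M_j$.*

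Take numbers $0\le\eta\le\zeta$ with $\eta\le\eta_k$ and $\zeta\le\zeta_k$. For a site $j$ and a path $p$ starting at $i_1$, define three *values*
$$v_1=c(j,p),\qquad v_2=c(j,p)+c(j,i_1),\qquad v_3=c(j,p)+2c(p).$$
Distribute each mass $\gamma x^s_{jp}$ over these values in the proportions $\eta$, $\zeta-\eta$, $1-\zeta$. This gives a measure $\nu$ on $[0,\infty)$, depending on $j$.

**Lemma 6.** *With $Z=A_j+2B_j$, we have $\displaystyle\mathbb EM_j\le\int_0^Ze^{-\nu([0,r])}\,dr$.*

We deduce the theorem before proving the lemmas.

*Proof of Theorem 2.* By Lemma 5 it suffices to show $\mathbb EM_j\le\gamma C_j$. The integral in Lemma 6 is the expected minimum of $Z$ and the points of a Poisson process with intensity $\nu$.

Split $\nu$ by the three values into $\nu_1,\nu_2,\nu_3$ for the near part and $\nu_1',\nu_2',\nu_3'$ for the far part. Their masses are $\eta$, $\zeta-\eta$, $1-\zeta$, and $\mu$ times these numbers. Arrange these measures, or fractions of them, in an ordered list of groups. We bound the minimum by taking a uniformly random point of the first group that has a point, or $Z$ if no group has one.

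A group of mass $y$, preceded by total mass $y_0$, is used with probability $e^{-y_0}(1-e^{-y})$. Its constituents share this probability in proportion to their masses. Let $\pi_i$ and $\pi_i'$ be the probabilities of using $\nu_i$ and $\nu'_i$, and let $\pi_0$ be that of using $Z$. Put
$$H=\max\{\pi_2,2\pi_3\},\qquad H'=\max\{\pi_2',2\pi_3'\}.$$

Let $\ell\in[0,A_j]$ be the mean of $c(j,i_1)$ over the near part. The three near values have means $A_j$, $A_j+\ell$ and $A_j+2(A_j-\ell)$. They therefore contribute at most $(\pi_1+\pi_2+\pi_3+H)A_j$. The far part is bounded in the same way. Adding $\pi_0Z$ gives
$$\mathbb EM_j\le(1+W)A_j+W'(B_j-A_j),$$
where
$$W=2\pi_0+H+H',\qquad W'=2\pi_0+\pi_1'+\pi_2'+\pi_3'+H'.$$
By (7), it remains to achieve $W\le\mu$ and $W'\le\mu$.

For $k\le5$ we use the following choices. Computed numbers are shown to four decimal places.

| $k$ | $\theta$ | $(\eta_k,\zeta_k)$ | $(\eta,\zeta)$ | groups, in order |
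|---|---|---|---|---|
| 2 | 0.33 | (0.4234, 0.7534) | (0.423, 0.753) | $\nu_1;\ \nu_2;\ \nu_3+\nu_1';\ \nu_2';\ 0.8\nu_3'$ |
| 3 | 0.645 | (0.2010, 0.5808) | (0.2, 0.58) | $\nu_1;\ \nu_2;\ \nu_1';\ \nu_2';\ \nu_3;\ \nu_3'$ |
| 4 | 0.9 | (0.0594, 0.4612) | (0.059, 0.46) | $\nu_1;\ \nu_1';\ \nu_2;\ \nu_2';\ \nu_3;\ \nu_3'$ |
| 5 | 1 | (0, 0.3741) | (0, 0.374) | $\nu_2;\ \nu_2';\ \nu_3;\ \nu_3'$ |

They give the following probabilities. In every row $W$ and $W'$ are below $\mu-0.001$.

| $k$ | $\pi_2$ | $\pi_3$ | $\pi_1'$ | $\pi_2'$ | $\pi_3'$ | $\pi_0$ | $W$ | $W'$ | $\mu$ |
|---|---|---|---|---|---|---|---|---|---|
| 2 | .1841 | .0908 | .0995 | .0534 | .0270 | .2002 | .6385 | .6343 | .64 |
| 3 | .2588 | .1250 | .0770 | .1184 | .0640 | .1755 | .7378 | .7384 | .74 |
| 4 | .2960 | .1773 | .0466 | .1750 | .0920 | .1557 | .8501 | .8090 | .86 |
| 5 | .3120 | .2227 | 0 | .2093 | .1165 | .1395 | .9573 | .8377 | .97 |

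For $k\ge6$, take $\theta=1$, so that $\zeta_k=\xi_k$. Put $\eta=0$ and define $\zeta$ by $e^{-\zeta\gamma}=\mu/2$. Since $h(k)\le\gamma\le3$, we have $0\le\zeta\le\xi_k<0.32$ and $\gamma>2.05$. Use the same groups as for $k=5$. Then
$$2\pi_3=\mu(1-e^{\zeta-1})\ge0.49\mu>\zeta\ge\pi_2.$$
Bernoulli's inequality gives $e^{-\zeta}=(\mu/2)^{1/\gamma}\le3\mu/(2\gamma)$. Hence
$$\pi_2'=e^{-\zeta}-\frac\mu2\le\frac{(\gamma-1)(3-\gamma)}{2\gamma}<0.244,$$
$$2\pi_3'=\mu e^{\zeta-1}-2e^{-\gamma}\ge\frac{2\gamma}{3e}-2e^{-\gamma}>0.245.$$
Both bounds are monotone on $[2.05,3]$ and are worst at $\gamma=2.05$. It follows that $W=2(\pi_0+\pi_3+\pi_3')=2e^{-\zeta\gamma}=\mu$.

Finally, $\pi_3'=e^{-1-\zeta\mu}-e^{-\gamma}\le e^{-1}(1-e^{-\mu})\le0.233\mu$, because $\mu\ge1$. So
$$W'-W=\pi_2'+\pi_3'-2\pi_3\le(0.244+0.233-0.49)\mu<0.\qquad\square$$

### 3.3 Proofs of the lemmas

*Proof of Lemma 4.* Write $c_{ji}=c(j,i)+t_i$. Start with $S=\emptyset$, and let a time $\tau$ increase from 0 to $\max_jP_j$. Put
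$$y_j=\min\Big\{\tau,\,P_j,\,\min_{i\in S}c_{ji}\Big\}.$$
The offer to $i$ is $\sum_j\omega_j(y_j-c_{ji})^+$. Whenever the offer to some $i\notin S$ equals $f_i$, add $i$ to $S$ and recompute the offers. No offer ever exceeds the opening cost, and there are polynomially many events.

Let $\alpha_j\le P_j$ be the time at which $y_j$ stops growing. Opening $i$ lowers $\sum_j\omega_jy_j$ by exactly $f_i$, so the final cost is $\sum_j\omega_j\alpha_j$. Fix $i$ and write $d_j=c(j,i)$. We claim that
$$\sum_j\omega_j(\alpha_j-2d_j-t_i)^+\le f_i.\tag{8}$$

Let $l$ maximize $\alpha_l-d_l$, and call the maximum $\tau^*$. If $\tau^*\le0$, then (8) is trivial. Otherwise let $i'$ be any facility opened strictly before $\tau^*$. A site with $\alpha_j\ge\tau^*$ has $c_{ji'}\ge\alpha_j$, since it would otherwise have stopped earlier. This applies in particular to $l$. A site with $\alpha_j<\tau^*$ therefore has
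$$c_{ji'}\ge c_{li'}-d_l-d_j\ge\tau^*-d_j\ge\alpha_j-d_j.$$
Also $\tau^*\ge\alpha_j-d_j$ and $P_j\ge\alpha_j$ for all $j$. So the limit of $y_j$ as $\tau\uparrow\tau^*$ is at least $\alpha_j-d_j$. The bound on the offer to $i$ now gives (8).

For every $i$ we have
$$\alpha_j\le\min\{P_j,2c(j,i)+t_i\}+(\alpha_j-2c(j,i)-t_i)^+.$$
Average these inequalities with weights $\bar x_{ji}$, giving the remaining weight to $\alpha_j\le P_j$. Multiply by $\omega_j$ and sum over $j$. The lemma follows from $\bar x_{ji}\le\bar z_i$ and (8). □

*Proof of Lemma 5.* During Step 5 let $\Psi$ be the sum of three terms:

- the cost of the open facilities;
- the sum of $f_i\bar z_i$ over the untreated tails and the closed facilities $i\in\mathcal F_1$;
- the sum over $j$ of the expected minimum of its current connection cost and its forecasts for the untreated tails.

At the end, $\Psi$ is the cost of the output.

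Given a selected vector, a tail $q$ of level at least 2 is active with probability $z_q$. A level-1 facility opened in Step 4 has $\bar z_i=1$ for an active tail, so its cost replaces a summand of the second term. Hence the first two terms initially have total expectation at most $\gamma F$. The third has expectation $\sum_j\mathbb EM_j$.

It remains to show that treating a tail $q$ does not increase $\Psi$ in expectation. Let $S$ be the set opened, and put $c_j(S)=\min_{i\in S}c(j,(i,q))$. Define $Y_j$ as in Step 5 for both branches. With the current opening costs, it suffices to prove
$$\mathbb E\Big[\sum_{i\in S}f_i+\sum_j\min\{Y_j,c_j(S)\}\Big]\le\sum_if_i\bar z_i+\sum_j\mathbb E\min\{Y_j,N_{jq}\}.\tag{9}$$

In the greedy branch, Lemma 4 gives (9) with $N_{jq}$ replaced by a variable that equals $c(j,(i,q))+c(j,i)$ with probability $\bar x_{ji}$, and $\infty$ otherwise.

In the sampling branch the expected opening cost is $\sum_if_i\bar z_i$. Fix $r$, and let $y\le1$ be the sum of $\bar x_{ji}$ over the $i$ with $c(j,(i,q))\le r$. Then
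$$\Pr[c_j(S)\le r]\ge1-e^{-y}\ge0.632\,y.$$
This gives (9) with a variable that equals $c(j,(i,q))$ with probability $0.632\,\bar x_{ji}$, and $\infty$ otherwise.

The mixture of these two variables, with weights $\theta$ and $1-\theta$, has the distribution of $N_{jq}$. □

*Proof of Lemma 6.* Fix $j$. We first replace the contribution of each trial by a simpler random variable, and then bound the cost of using the path of a center.

Fix a selected vector and a number $r$. For a tail $q$ of level $t\ge2$ with $z_q>0$, consider the weights $x_{jp}/z_q$ of the paths ending with $q$. Let $y_1$ be the total weight of those with $v_1\le r<v_2$, and let $y_2$ be that of those with $v_2\le r$. Then $y_1+y_2\le1$. We claim that, given that $q$ is active, some forecast of $j$ at or below $q$ is at most $r$ with probability at least
$$\eta_ty_1+\zeta_ty_2.\tag{10}$$
For $t=2$ this is the definition of the forecast. At level $t+1$ the children act independently. By induction, their success probabilities, including activation, sum to at least $\eta_ty_1+\zeta_ty_2$. So some child succeeds with probability at least
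$$1-e^{-\eta_ty_1-\zeta_ty_2}\ge y_1(1-e^{-\eta_t})+y_2(1-e^{-\zeta_t}),$$
by concavity. This proves the claim.

For each trial $T$ define $V_T$ as follows. If $T$ selects a vector, draw a path $p$ with probability $x_{jp}$. Let $V_T$ be its value $v_1$, $v_2$ or $v_3$ with probability $\eta$, $\zeta-\eta$ or $1-\zeta$. If no vector is selected or no path is drawn, put $V_T=\infty$. The variables $V_T$ are independent, and their distributions on $[0,\infty)$ sum to $\nu$.

Given the selected vector, with spine $s$, the minimum of $c(j,s)$ and the forecasts from $T$ is stochastically at most $V_T$. Indeed, for $r\ge c(j,s)$ this minimum is surely at most $r$. For $r<c(j,s)$, no value $v_3$ is at most $r$, by (5), and we apply (10) at the root.

By Step 2 there is a center $a$, possibly $j$ itself, whose near part shares a spine with that of $j$ and which has $R_a+A_a\le R_j+A_j$. Passing through the root of that spine gives
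$$\delta:=R_j+R_a-c(j,a)\ge0.$$
Let $p_a$ be the path drawn by $a$ in Step 3, and put $Q=c(a,p_a)$. Then $Q\le R_a$ and $\mathbb EQ=A_a$, and $j$ can use $p_a$ at cost at most $c(j,a)+Q$. Given the outcome of Step 3, the contributions of different trials are independent and $Q$ is fixed. Therefore
$$\mathbb EM_j\le\mathbb E\min\Big\{c(j,a)+Q,\ \min_TV_T\Big\}.\tag{11}$$

Say that $T$ *hits* if $V_T\le Z$. Let $E$ be the event that the trial of $a$ hits, and suppose $\Pr[E]<1$. We bound $\bar Q=\mathbb E[Q\mid\text{not }E]$ by adapting an estimate of Li [15].

On $E$, the path $p$ drawn for $j$ has the same root as $p_a$. Hence $c(j,a)\le c(j,p)+Q$, that is, $R_a-Q\le\delta+c(j,p)-R_j$. Each path $p$ is drawn with probability at most $\gamma\sum_sx^s_{jp}$. Using $\bar Q\le R_a$, we obtain
$$\bar Q-A_a=\mathbb E[(\bar Q-Q)\mathbf 1_E]\le\delta+\sum_{s,p}\gamma x^s_{jp}(c(j,p)-R_j)^+=\delta+\mu(B_j-R_j).$$
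Since $\mu\le2$,
$$c(j,a)+\bar Q\le R_j+R_a+A_a+2(B_j-R_j)\le A_j+2B_j=Z.$$

In (11), use $\min_TV_T$ if some trial hits, and $c(j,a)+Q$ otherwise. The other trials are independent of the trial of $a$. So the second case, if it can occur, has conditional expectation at most $Z$. Thus
$$\mathbb EM_j\le\mathbb E\min\Big\{Z,\min_TV_T\Big\}=\int_0^Z\prod_T\Pr[V_T>r]\,dr\le\int_0^Ze^{-\nu([0,r])}\,dr.\qquad\square$$

We close with two limitations. The ratio in Theorem 1 equals that of the LP algorithm in [1], so its improvement is within the class of combinatorial algorithms. The algorithm of Theorem 2 is not combinatorial, and the exponent of its running time grows with $k$. For two levels, the gap between the lower bound $1.539$ and our ratio $1.64$ remains open.
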